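# Universality of Mixed-Integer Bipartite Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S(G,I)$ be the set of mixed-integer covers of a bipartite graph $G$ with integral vertices $I$, and let $k$ be the least common denominator of the right-hand sides. We show that the facets of $\operatorname{conv}S(G,I)$ reproduce the vertices of arbitrary rational polytopes. For each fixed $k\ge3$, every cone $\{y\ge0: Ay=0\}$ with $A$ integral is isomorphic to a normal cone of such a hull, on a bounded-degree graph whose size is linear in that of $A$. If $k$ may grow, trees of radius two suffice. In both classes, testing membership in the hull is as hard as deciding solvability of general linear inequalities, under reductions of linear size. For each fixed $k\ge3$ we also give points at constant distance from the hull that no graph of sublinear treewidth separates from it, even when that graph is mapped into $G$ by a homomorphism. Finally, under the strong exponential time hypothesis, the known bound $(k|E|)^{1+o(1)}$ for optimization with polynomially bounded data has the optimal exponent for $k=|E|^\alpha$, $0<\alpha\le1$.

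## 1 Introduction

An *instance* consists of a bipartite graph $G=(U\cup V,E)$, a vector $b\in\mathbb Q^E$ and a set $I$ of *integral* vertices. The remaining vertices are *continuous*. The mixed-integer covers of the instance form the set

$$S(G,I)=\{x\in\mathbb R^{U\cup V}: x_u+x_v\ge b_{uv}\ (uv\in E),\ x_t\in\mathbb Z\ (t\in I)\}.$$

These sets model the network-dual sets of Conforti, Di Summa, Eisenbrand and Wolsey [CDEW09, CWZ10], and with them many relaxations of lot-sizing problems. As in [Fer26], the *denominator parameter* is the least integer $k\ge1$ with $kb$ integral. An instance is *normalised* if each integral vertex is a leaf with a continuous neighbour.

Work on these sets has pursued two questions: what are the facets of $\operatorname{conv}S(G,I)$, and how hard are optimization and membership? Explicit inequality descriptions exist for $k=2$ with the bounds $x\ge0$ [CGZ07], for the mixing set [GP01], for the continuous mixing set [VV05], and for some other special graphs [CWZ10, DW11]. Conforti [Con08] conjectured that the hull is always the intersection of the hulls of those subtrees whose leaves are exactly their integral vertices. Ferudun [Fer26] refuted this for every $k\ge3$ with unicyclic graphs, and asked whether another family of small subgraphs suffices. Zambelli [Zam26] then solved the optimization problem in strongly polynomial time. He names a description in the original variables as an outstanding open problem, and he asks for a direct reduction to minimum-cost flow.

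We show that, one step beyond the known cases, the facets become as complicated as the vertices of arbitrary rational polytopes. For $\bar x\in\operatorname{conv}S(G,I)$ let

$$\mathcal N(\bar x)=\{c: c^\top x\ge c^\top\bar x\text{ for all }x\in S(G,I)\}$$

be the normal cone at $\bar x$. The *size* of an integer matrix $A$ with $n\ge1$ columns is $n+\sum_{i,j}\lceil\log_2(|a_{ij}|+1)\rceil$. Matrices are given by their nonzero entries.

**Theorem 1.1.** *Let $A$ be an integer matrix of size $N$, and let $K=\{y\in\mathbb R^n_+:Ay=0\}$. There is an instance of each of the following two kinds with a point $\bar x\in\operatorname{conv}S(G,I)$ and vertices $v_1,\dots,v_n$ such that $c\mapsto(c_{v_1},\dots,c_{v_n})$ maps $\mathcal N(\bar x)$ bijectively onto $K$.*

*(a) A normalised instance with any prescribed denominator parameter $k\ge3$, with $O(kN)$ vertices and maximum degree at most $k+1$.*

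*(b) A tree with $O(N)$ vertices and denominator parameter $O(N)$. It consists of a star of continuous vertices, with one or two integral leaves attached to each outer vertex of the star.*

The hull is a full-dimensional polyhedron, so its facets through $\bar x$ correspond to the extreme rays of $K$. Taking for $K$ the cone over a rational polytope $P$ in standard form, these facets correspond to the vertices of $P$. The coordinates of each vertex can be read off as ratios of facet coefficients. The faces through $\bar x$ form the face lattice of $P$, reversed. In particular, already for $k=3$, every nonzero nonnegative integer vector is part of a facet normal, and ratios of coefficients can be exponential in the number of vertices.

In (b), write $-s$ for the variable at the centre and $r_j$ for the slack of the $j$-th edge of the star. The constraints become $s+r_j+x_t\ge b_t$ and $r_j\ge0$, with $x_t$ integral. With one leaf $t$ for each $j$, this is the continuous mixing set described by Van Vyve [VV05]. Allowing two leaves already gives universality.

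The construction also determines the difficulty of membership. The size of an integer system $Mw\le a$ is that of the matrix $(M\ a)^\top$.

**Theorem 1.2.** *Let $Mw\le a$ be an integer system of size $N$, with entries at most $X\ge1$ in absolute value. Let $R\ge1$ be an integer such that the system, if solvable, has a solution with $\|w\|_\infty\le R$; one can always take $R=2^N$. With $O(N)$ arithmetic operations one can construct an instance with $O(N)$ vertices and edges, and a point $\hat x$, such that*

$$\hat x\in\operatorname{conv}S(G,I)\iff Mw\le a\text{ is solvable}.$$

*The instance can be taken of kind (a), for any fixed $k\ge3$, or of kind (b). One coordinate of $\hat x$ has $O(\log(NXR))$ bits, and all other numbers have $O(\log N)$ bits.*

Conversely, membership is a linear system with $O(k(|U|+|V|+|E|))$ nonzero coefficients (Proposition 2.1). So for fixed $k\ge3$, membership and general linear feasibility are equivalent under reductions of linear size. Optimization over the same hull is a single minimum-cost flow problem of linear size.

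Next we turn to Ferudun's question, in a form that allows many more certificates than subgraphs. A graph homomorphism $\psi:G'\to G$, with $G'$ finite, makes $G'$ an instance by pulling back the sides, the right-hand sides and the integral vertices $I'=\psi^{-1}(I)$. We call $\psi$ a *folding*. If $x$ lies in the hull of $G$, then $x\circ\psi$ lies in the hull of $G'$. Put

$$\mathcal R_w=\{x: x\circ\psi\in\operatorname{conv}S(G',I')\text{ for every folding such that }G'-I'\text{ has treewidth at most }w\}.$$

Already $\mathcal R_1$ imposes the hulls of all subtrees of $G$, and of all subtrees of graphs obtained from $G$ by splitting vertices.

**Theorem 1.3.** *(a) If $G$ is connected and has exactly one cycle, then $\mathcal R_1=\operatorname{conv}S(G,I)$.*

*(b) There is an absolute constant $\gamma>0$ with the following property. For every $k\ge3$ and infinitely many $n$, some normalised instance with $n$ vertices and denominator parameter $k$ has a point in $\mathcal R_{\lfloor\gamma n/k\rfloor}$ whose $\ell_\infty$-distance from the hull is at least $\gamma/k^2$.*

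By (a), the counterexamples of Theorem 1.2 of [Fer26] still have certificates that are trees, once the trees may be folded. By (b), no family of sublinear treewidth suffices in general, even approximately.

Our last result concerns optimization. Suppose that $G$ has $m$ edges and no isolated vertices, and that $kb$ and the objective are polynomially bounded integers. Then the formulation of [CDEW09] and the flow algorithm of [CKL+22] give the optimal value in time $(km)^{1+o(1)}$.

**Theorem 1.4.** *Assume the strong exponential time hypothesis (SETH). Let $0<\alpha\le1$ and $\varepsilon>0$. No algorithm computes $\min\{c^\top x:x\in S(G,I)\}$ in time $O(m^{1+\alpha-\varepsilon})$ on all instances with $m$ edges, no isolated vertices, $k\le m^\alpha$, $|I|\le m^\alpha$, $0\le b\le1$ and integral $0\le c\le m^2$.*

Theorems 1.1 and 1.2 have models in the universality theorems for travelling salesman polytopes [BS96] and three-way transportation polytopes [DO06], and in the reductions of linear programming to two-commodity flow [Ita78, DKZ22] and to the relaxation of the Potts problem [PW17]. From this line of work we take the standard step of rewriting a linear system with three-term equations (Lemma 2.4). Those results encode a polytope among the solutions of a problem whose integer version is NP-hard. Here it is encoded among the facets of the exact hull of a tractable problem.

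## 2 Preliminaries

### 2.1 The lifted system

We use the extended formulation of [CDEW09, CWZ10], in the form stated and reproved in [Fer26, Proposition 5.5].

**Proposition 2.1.** *Let $k$ be a positive integer with $kb$ integral. Then $x\in\operatorname{conv}S(G,I)$ if and only if there are nonincreasing functions $g_v:\mathbb Z\to\mathbb R$, for $v\in U\cup V$, with $g_v(r+k)=g_v(r)-1$ and*

$$g_t(0)=g_t(k-1)\quad(t\in I),\qquad g_u(r)\ge g_v(r-kb_{uv})\quad(uv\in E,\ u\in U,\ r\in\mathbb Z),$$

$$kx_u=\sum_{r=0}^{k-1}g_u(r)\quad(u\in U),\qquad kx_v=-\sum_{r=0}^{k-1}g_v(r)\quad(v\in V).$$

We identify $\mathbb Z_k$ with $\{0,\dots,k-1\}$ and call its elements *colours*. An instance is *$k$-coloured* if it satisfies three conditions.

- No edge joins two integral vertices.
- Each edge between continuous vertices has right-hand side $0$.
- Each edge $tv$ with $t\in I$ has a colour $r$, with $b_{tv}=-r/k$ if $v\in V$ and $b_{tv}=-(k-1-r)/k$ if $v\in U$.

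Put $\kappa=(k-1)/(2k)$.

**Lemma 2.2.** *In a $k$-coloured instance, $x\in\operatorname{conv}S(G,I)$ if and only if there are vectors $\xi_v\in\mathbb R^{\mathbb Z_k}$, one for each continuous vertex, such that*

$$\begin{aligned}
&\text{(A)}\quad \textstyle\sum_r\xi_v(r)=kx_v,\\
&\text{(B)}\quad \xi_u(r)+\xi_v(r)\ge0 &&(uv\in E;\ u,v\notin I;\ r\in\mathbb Z_k),\\
&\text{(C)}\quad x_t+\xi_v(r)\ge b_{tv}+\kappa &&(t\in I;\ tv\text{ an edge of colour }r),\\
&\text{(D)}\quad \pm\big(\xi_v(r+1)-\xi_v(r)\big)\le1/k &&(r\in\mathbb Z_k),
\end{aligned}$$

*where the sign is $+$ for $v\in U$ and $-$ for $v\in V$.*

*Proof.* At each continuous vertex substitute $g_v(r)=\kappa-r/k\pm\xi_v(r)$, with the same sign convention. Then $\xi_v$ has period $k$. The equation for $x_v$ becomes (A), the rows of edges between continuous vertices become (B), and monotonicity becomes (D).

At an integral vertex, $g_t(i)=\pm x_t$ for $0\le i<k$. Let $tv$ have colour $r$. If $v\in V$, its rows are $x_t\ge g_v(r+i)$ for $0\le i<k$. If $v\in U$, they are $g_v(r-i)\ge-x_t$ for $0\le i<k$. As $g_v$ is nonincreasing, in both cases the row with $i=0$ implies the others. That row is (C). ∎

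### 2.2 Normal cones

Let $(\bar x,\bar\xi)$ solve (A)–(D), with every row (C) tight. Its *tangent system* consists of (A) and the tight inequalities, with constant terms deleted and with unknowns $(d,\zeta)$ in place of $(x,\xi)$.

**Lemma 2.3.** *(a) Suppose that all inequalities that are not tight have slack at least $2\rho$. If $(d,\zeta)$ solves the tangent system and $\|\zeta\|_\infty\le\rho$, then $\bar x+d\in\operatorname{conv}S(G,I)$.*

*(b) A vector $c$ lies in $\mathcal N(\bar x)$ if and only if $c^\top d\ge0$ for every solution $(d,\zeta)$ of the tangent system.*

*Proof.* Each row (B) or (D) contains two entries of $\xi$, with coefficients $\pm1$. So in (a), the pair $(\bar x+d,\bar\xi+\zeta)$ solves (A)–(D). For (b), a small positive multiple of any solution of the tangent system falls under (a). Conversely, $(x-\bar x,\xi-\bar\xi)$ solves the tangent system whenever $(x,\xi)$ solves (A)–(D). ∎

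### 2.3 Unit systems

A *unit system* $\mathcal E$ is a list of equations of the forms $s=s'$ and $s=s'+s''$ in nonnegative variables. A variable may occur more than once in an equation. For an equation $q$, let $F_q$ be the linear form given by its left side minus its right side.

**Lemma 2.4.** *Let $A$, $N$ and $K$ be as in Theorem 1.1, with all $|a_{ij}|\le X$ and $X\ge1$. There is a unit system $\mathcal E$ with $O(N)$ variables and equations, whose variables properly include $y_1,\dots,y_n$, such that:*

*(a) projection to $y$ maps the solutions of $\mathcal E$ bijectively onto $K$;*

*(b) each form $(Ay)_i$ is a combination of the forms $F_q$ with coefficients at most $X$ in absolute value.*

*Proof.* Introduce a variable $z$ with the equation $z=z+z$. Put $y_{j,0}=y_j$, and introduce $y_{j,l}=y_{j,l-1}+y_{j,l-1}$ for those $l\ge1$ with $2^l\le\max_i|a_{ij}|$. When the numbers $|a_{ij}|$ are written in binary, each nonzero row of $Ay=0$ says that two sums of variables $y_{j,l}$ are equal. Accumulate each sum one term at a time, starting from $z$ and using a new variable for each partial sum. Then equate the two totals.

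Every new variable is determined by $y$, and is nonnegative when $y$ is. This gives (a). In (b), the equations introduced for row $i$ get coefficients $\pm1$, and the equation defining $y_{j,l}$ gets $\pm\lfloor|a_{ij}|/2^l\rfloor$. ∎

## 3 The universal instances with fixed denominator

Fix $k\ge3$. Row (A) forces a valid inequality to put the same weight on all colours at a vertex. We arrange that each edge is tight in only one colour. A vertex can then add the weights of two edges of the same colour, or copy one weight to three edges of different colours.

A *skeleton* is a graph $\Sigma$ with all degrees between one and three, in which each end of each edge has a label in $\{0,1,2\}$, and no label occurs three times at a node. Let $K(\Sigma)$ be the cone of all $f\in\mathbb R_+^{E(\Sigma)}$ with the following property: at each node, the sum of $f$ over the edges with label $r$ is the same for all labels $r$ that occur there.

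**Definition 3.1.** The instance $G(\Sigma)$ is built in two steps.

1. Put the nodes of $\Sigma$ in $U$. Let $pp'$ be an edge with labels $r$ at $p$ and $r'$ at $p'$. Replace it by a path, called a *wire*, of the length $\ell\in\{4,6,8\}$ with $r+\ell-1\equiv r'\pmod3$. Give the $i$-th edge from $p$ the colour $(r+i-1)\bmod3$. Call the resulting bipartite graph $H$. Its vertices are continuous, and its right-hand sides are $0$.
2. A colour $r\in\mathbb Z_k$ is *missing* at a vertex $v$ of $H$ if no edge of $H$ at $v$ has that colour. For each colour $r$ missing at $v$, attach an integral leaf to $v$ by an edge of colour $r$, with the right-hand side prescribed in Section 2.1.

This instance is $k$-coloured and normalised, and its degrees are at most $k+1$. We have $|V(H)|\le12|V(\Sigma)|$, so it has at most $12k|V(\Sigma)|$ vertices.

Its denominator parameter is exactly $k$. Indeed, the first and third inner vertices of a wire lie in $V$. If $k=3$, they miss different colours, so one of them misses a nonzero colour. If $k\ge4$, they miss the colour $k-1$.

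**Lemma 3.2.** *For $G(\Sigma)$ there is a solution $(\bar x,\bar\xi)$ of (A)–(D) whose tight inequalities are exactly the rows (C) and, for each edge of $H$, the row (B) in the colour of that edge. All other inequalities have slack at least $1/(8k)$.*

*Proof.* Put $\eta_v(r)=2$ if $r$ is missing at $v$. On each wire $w_0w_1\cdots w_\ell$, put $\eta_{w_1}(r)=1$ and $\eta_{w_2}(r)=-1$ for the colour $r$ of $w_1w_2$. Likewise put $\eta_{w_{\ell-1}}(r)=1$ and $\eta_{w_{\ell-2}}(r)=-1$ for the colour $r$ of $w_{\ell-2}w_{\ell-1}$. These two edges are distinct because $\ell\ge4$. All other entries of $\eta$ are $0$.

If $uv\in E(H)$ has colour $r$, then $\eta_u(r)+\eta_v(r)=0$. For any other colour $r$ this sum is at least $1$, as we now check. If $uv$ is an end edge of its wire, the node contributes at least $0$ and the inner vertex at least $1$. Otherwise $r$ is missing at $u$ or at $v$, because three consecutive edges of a wire have different colours. The sum is then at least $2-1$.

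Let $\bar\xi=\eta/(8k)$. Entries of $\bar\xi$ differ by at most $3/(8k)$, so the rows (D) have slack at least $5/(8k)$. Define $\bar x$ by (A) at the continuous vertices and by equality in (C) at the leaves. ∎

The tangent system thus has the equations $\sum_r\zeta_v(r)=kd_v$ and one inequality for each edge of $G(\Sigma)$. For an edge of colour $r$ it reads

$$\zeta_u(r)+\zeta_v(r)\ge0\quad(uv\in E(H)),\qquad d_t+\zeta_v(r)\ge0\quad(t\text{ an integral leaf at }v).\tag{1}$$

**Proposition 3.3.** *For $f\in K(\Sigma)$, let $\lambda_v$ be the common sum at $v$ if $v$ is a node, and let $\lambda_v=f_e$ if $v$ is an inner vertex of the wire of $e$. Define $c(f)$ by*

$$c(f)^\top x=\sum_{v\in V(H)}\lambda_v\Big(kx_v+\sum_{t\in I:\ tv\in E}x_t\Big).$$

*Then $f\mapsto c(f)$ is a linear bijection from $K(\Sigma)$ onto $\mathcal N(\bar x)$.*

*Proof.* By Lemma 2.3(b) and Farkas' lemma, $c\in\mathcal N(\bar x)$ if and only if the form $c^\top d$ is a sum of real multiples $\lambda_v(kd_v-\sum_r\zeta_v(r))$ and nonnegative multiples of the left sides in (1). Regard the latter multipliers as weights on the edges of $G(\Sigma)$. The variable $\zeta_v(r)$ cancels exactly when the edges of colour $r$ at $v$ have total weight $\lambda_v$.

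For a missing colour, this says that the leaf edge has weight $\lambda_v$. At the inner vertices of wires, it says that the weight is constant along each wire. At the nodes, it says that these constants form a vector $f\in K(\Sigma)$. The form that remains is $c(f)^\top d$. The map is injective, since $kf_e$ is the coefficient of each inner vertex of the wire of $e$. ∎

*Proof of Theorem 1.1(a).* Take $\mathcal E$ from Lemma 2.4. The skeleton $\Sigma$ has a node $q$ for each equation $q$. For each variable $s$ with $o$ occurrences, it has a path $p_0p_1\cdots p_{o+1}$, whose edge $p_ip_{i+1}$ has label $1$ at $p_i$ and label $0$ at $p_{i+1}$. For $1\le i\le o$, join $p_i$ to the equation that contains the $i$-th occurrence of $s$. This edge has label $2$ at $p_i$. At the equation it has label $0$ if the occurrence is on the left side, and label $1$ otherwise.

The conditions at $p_1,\dots,p_o$ say that all edges belonging to $s$ carry one value. The condition at $q$ is then the equation $q$. So $K(\Sigma)$ is linearly isomorphic to the solution cone of $\mathcal E$, and hence to $K$. Let $v_j$ be the node $p_0$ of the variable $y_j$. Then $c(f)_{v_j}=ky_j$, and Proposition 3.3 gives the claim. The skeleton has $O(N)$ nodes. ∎

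**Remark 3.4 (Planarity).** The instance can be made planar, with $O(kN^2)$ vertices. Draw $\Sigma$ with $O(N^2)$ crossings, each between two edges. Replace each crossing by a hexagon $a_1\cdots a_6$ with the chord $a_2a_5$. Attach the two pieces of one crossing edge to $a_1$ and $a_4$, and those of the other to $a_3$ and $a_6$. Use three different labels at each of $a_1,a_3,a_5$. At each of $a_2,a_4,a_6$, give label $0$ to the edge towards $a_5$ and label $1$ to the other two. If the pieces at $a_1$ and $a_3$ carry $f$ and $f'$, then the edges at $a_5$ carry $f+f'$, so the pieces at $a_4$ and $a_6$ carry $f$ and $f'$. Thus $K(\Sigma)$ is unchanged up to isomorphism, and Definition 3.1 preserves planarity.

## 4 The universal trees

When many colours are available, each colour can carry its own equation, and all equations can meet at one vertex.

**Definition 4.1.** Let $B$ be a $0/1$ matrix with rows indexed by $\mathbb Z_k$, in which every column contains both a $0$ and a $1$. A *gap* of a column is a maximal cyclic interval of rows in which the column is $0$. The tree $T(B)$ has a continuous centre $u\in U$. For each column $j$ it has a continuous vertex $j\in V$, with $b_{uj}=0$. For each gap $J=\{r_0,r_0+1,\dots,r_0+|J|-1\}$ of column $j$, it has an integral leaf $t_J$, joined to $j$ by an edge of colour $r_0$, so that its right-hand side is $-r_0/k$.

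**Proposition 4.2.** *There is a point $\bar x$ in the hull of $T(B)$ such that $\mathcal N(\bar x)$ consists exactly of the forms*

$$k\lambda_0x_u+\sum_j\lambda_j\Big(kx_j+\sum_{J\text{ a gap of }j}|J|\,x_{t_J}\Big)\qquad\text{with }\lambda\ge0,\quad B\lambda=\lambda_0\mathbf 1.$$

*Proof.* Put $\bar\xi_u=0$, and put $\bar\xi_j(r)=0$ when $B_{rj}=1$. On a gap $J$ starting at $r_0$, put

$$\bar\xi_j(r_0+i)=\frac{|J|-i-\frac12}{k}\qquad(0\le i<|J|).$$

Define $\bar x$ by (A) and by equality in (C). In particular $\bar x_u=0$ and $\bar x_j=\sum_J|J|^2/(2k^2)$.

A row (B) is tight exactly when $B_{rj}=1$. A row (D) is tight exactly when it compares consecutive positions within a gap. All inequalities that are not tight have slack at least $1/(2k)$. So the tangent system consists of $\sum_r\zeta_v(r)=kd_v$ and

$$\zeta_u(r)+\zeta_j(r)\ge0\quad(B_{rj}=1),\qquad -d_{t_J}\le\zeta_j(r_0)\le\dots\le\zeta_j(r_0+|J|-1).\tag{2}$$

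Given $\zeta_u$ and $d$, the smallest sum of the entries of $\zeta_j$ allowed by (2) is $-(B^\top\zeta_u)_j-\sum_J|J|d_{t_J}$. Every larger sum is obtained by raising an entry with $B_{rj}=1$. Eliminating the vectors $\zeta_j$ therefore leaves

$$kd_u-\mathbf 1^\top\zeta_u=0,\qquad (B^\top\zeta_u)_j+kd_j+\sum_{J\text{ a gap of }j}|J|\,d_{t_J}\ge0\quad\text{for all }j.$$

With multipliers $\lambda_0$ and $\lambda_j\ge0$, the variables $\zeta_u$ cancel exactly when $B\lambda=\lambda_0\mathbf 1$. Now apply Lemma 2.3(b) and Farkas' lemma. ∎

*Proof of Theorem 1.1(b).* We rewrite the unit system $\mathcal E$ of Lemma 2.4 as $B\lambda=\lambda_0\mathbf 1$. For each variable $s$ with $o$ occurrences, take columns $s_0,\bar s_0,\dots,s_o,\bar s_o$ and the consecutive *chain rows*

$$s_0+\bar s_0=\lambda_0,\quad\bar s_0+s_1=\lambda_0,\quad s_1+\bar s_1=\lambda_0,\quad\dots,\quad s_o+\bar s_o=\lambda_0.$$

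They say that $s_i=s_0$ and $\bar s_i=\lambda_0-s_0$ for all $i$. For an equation $s=s'+s''$, add the row $\bar s_i+s'_{i'}+s''_{i''}=\lambda_0$, where $i,i',i''\ge1$ are the numbers of the three occurrences. Treat $s=s'$ in the same way. Finally add the row $\sum_s s_0=\lambda_0$, where the sum is over all variables of $\mathcal E$. This row determines $\lambda_0$ and makes $\bar s_i\ge0$ automatic. Hence the nonnegative solutions correspond bijectively to those of $\mathcal E$.

The matrix $B$ has $k=O(N)$ rows and $O(N)$ columns. Each column has ones in one or two consecutive chain rows and in at most one further row. It also has a zero, because $\mathcal E$ has at least two variables. So each column has one or two gaps. Let $v_j$ be the column $s_0$ for $s=y_j$, and apply Proposition 4.2. ∎

## 5 Membership and linear programming

*Proof of Theorem 1.2.* Every subdeterminant of $(M\ a)$ is at most $2^N$ in absolute value. So Cramer's rule shows that $R=2^N$ is admissible.

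Apply Theorem 1.1 to the cone

$$K=\{(y_0,y)\ge0: M^\top y=0,\ y_0+a^\top y=0\}.$$

Its matrix $A$ has size $N+2$. Let $v$ be the vertex that represents $y_0$, and let $k$ be the number of colours in the construction. With $|\mathcal E|$ the number of equations, put

$$\Omega=|\mathcal E|\,(N+2)XR,\qquad\hat x=\bar x-\frac{1}{64k^2\Omega}\,e_v.$$

The bounds on the number of operations and on the bit lengths follow from the explicit constructions.

If $Mw\le a$ has no solution, Farkas' lemma gives a point of $K$ with $y_0>0$. Then some $c\in\mathcal N(\bar x)$ has $c_v>0$, and $\hat x$ violates the valid inequality $c^\top x\ge c^\top\bar x$.

Now let $Mw\le a$ with $\|w\|_\infty\le R$. The form $\sigma=y_0+(a-Mw)^\top y$ has nonnegative coefficients. It is a combination of the at most $N+2$ nonzero rows of $A$, with multipliers at most $R$ in absolute value. By Lemma 2.4(b),

$$\sigma=\sum_q\omega_qF_q\qquad\text{with }\|\omega\|_1\le\Omega.$$

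We construct a solution of the tangent system with $d=-e_v/k$. It will satisfy $\|\zeta\|_\infty\le4\Omega$ for kind (a) and $\|\zeta\|_\infty\le12\Omega$ for kind (b). After division by $64k\Omega$, Lemma 2.3(a) applies with $\rho=1/(16k)$ and $\rho=1/(4k)$ respectively, and shows that $\hat x$ lies in the hull.

*Kind (a).* At an equation node put $\zeta_q(0)=\omega_q$ and $\zeta_q(1)=-\omega_q$. Consider a variable $s$ with path $p_0\cdots p_{o+1}$. Let $\beta_i=\omega_q$ if the $i$-th occurrence of $s$ is on the left of equation $q$, and $\beta_i=-\omega_q$ if it is on the right. Let $\beta_0=-1$ if $s=y_0$, and $\beta_0=0$ otherwise. Put

$$\zeta_{p_i}(1)=\beta_0+\dots+\beta_i\quad(0\le i\le o),\qquad\zeta_{p_i}(0)=-\zeta_{p_{i-1}}(1),\quad\zeta_{p_i}(2)=-\beta_i\quad(1\le i\le o),$$

and $\zeta_{p_{o+1}}(0)=0$. The entries sum to $-1$ at $v$ and to $0$ at every other node.

For each edge of $\Sigma$, the two entries given by its end labels sum to $0$, except on $p_op_{o+1}$. There the sum is $\beta_0$ plus the coefficient of $s$ in $\sigma$, which is nonnegative.

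On a wire from $p$ to $p'$ with label $r$ at $p$, give each inner vertex the entry $-\zeta_p(r)$ in the colour of its edge towards $p$, and $\zeta_p(r)$ in the colour of its edge towards $p'$. Give all missing colours the entry $0$. Then the tangent system holds, and $\|\zeta\|_\infty\le1+3\Omega\le4\Omega$.

*Kind (b).* Read each row of $B\lambda-\lambda_0\mathbf 1$ as a linear form, and identify each variable $s$ of $\mathcal E$ with $s_0$. The forms $s_i-s_0$ and $s_0+\bar s_i-\lambda_0$ are alternating sums of chain rows. For an equation $s=s'+s''$ we have

$$F_q=-(\bar s_i+s'_{i'}+s''_{i''}-\lambda_0)+(s_0+\bar s_i-\lambda_0)+(s'_{i'}-s'_0)+(s''_{i''}-s''_0),$$

and similarly for $s=s'$. Hence $\sigma=\theta^\top(B\lambda-\lambda_0\mathbf 1)$ for some $\theta$ with $\|\theta\|_\infty\le3\Omega$. Comparing coefficients gives $\mathbf 1^\top\theta=0$ and $B^\top\theta\ge e_v$.

Put $\zeta_u=\theta$ and $\zeta_j(r)=-B_{rj}\theta_r$. Then, in each column $j$, add $(B^\top\theta-e_v)_j$ to one entry with $B_{rj}=1$. This number lies in $[0,9\Omega]$, since a column has at most three ones. The result solves the tangent system, and $\|\zeta\|_\infty\le12\Omega$. ∎

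## 6 Folded certificates

Testing a point on homomorphic images of trees is the polyhedral counterpart of tree duality in constraint satisfaction [FV98].

*Proof of Theorem 1.3(a).* Let $x\in\mathcal R_1$, and let $e=uv$ be an edge of the cycle. Take $L$ copies of the tree $G-e$, and join $u$ in copy $i$ to $v$ in copy $i+1$ for $i<L$. The result is a tree with a folding $\psi$ onto $G$. Apply Proposition 2.1 to $x\circ\psi$, and let $g^1,\dots,g^L$ be the restrictions of the solution to the copies.

Each $g^i$ satisfies all conditions for $x$ in $G$, except possibly the rows of $e$. For $0\le r<k$ and each vertex $w$, the number $g^i_w(r)$ is within $1$ of $\pm x_w$. Summing the rows of the $L-1$ joining edges therefore shows that the average of $g^1,\dots,g^L$ violates the rows of $e$ by $O(1/L)$. A limit point of these averages satisfies all conditions, so $x$ lies in the hull. ∎

For part (b) we use an expansion argument of the kind used for resolution width [BW01, AD08]. There is a constant $h>0$ such that, for infinitely many $\nu$, some cubic graph $\Sigma$ on $\nu$ nodes satisfies

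$$|\delta(Y)|\ge2h|Y|\qquad\text{whenever }|Y|\le\nu/2$$

[Bol88]. Here $\delta(Y)$ is the set of edges with exactly one end in $Y$. Fix such a graph.

A *partial flow* on $D\subseteq E(\Sigma)$ assigns numbers $\phi(p,e)=-\phi(p',e)\in[-1,1]$ to each edge $e=pp'\in D$. Let $\phi(Y)$ be the sum of $\phi(p,e)$ over all $p\in Y$ and all $e\in D$ at $p$. Call $\phi$ *good* if

$$\big|\,h|Y|-\phi(Y)\,\big|\le|\delta(Y)\setminus D|\tag{3}$$

for all $Y$ with $|Y|\le\nu/2$. The partial flow on $D=\emptyset$ is good. If $\phi$ is good and $D$ contains all three edges at $p$, then $\phi(\{p\})=h$.

**Lemma 6.1.** *Restrictions of good partial flows are good. If $D\subseteq D'$ and $|D'|\le h\nu/8$, then every good partial flow on $D$ extends to a good partial flow on $D'$.*

*Proof.* Deleting an edge from $D$ changes $\phi(Y)$ only if the edge lies in $\delta(Y)$. In that case $\phi(Y)$ changes by at most one, and the right side of (3) grows by one. So for each $Y$, inequality (3) passes to restrictions.

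For the extension we may assume that $D'=D\cup\{e\}$. If $\nu/4<|Y|\le\nu/2$, then $h|Y|+|D'|\le2h|Y|-|D'|$, so every partial flow on $D'$ satisfies (3) for $Y$. If $|Y|\le\nu/4$, the values on $e$ for which (3) holds form a closed interval $J_Y\subseteq[-1,1]$. It suffices to show that any two such intervals $J_Y,J_{Y'}$ meet, where $Y=Y'$ is allowed.

Let $Z=Y\cup Y'$, so that $|Z|\le\nu/2$. In $\Sigma-D$, merge the nodes outside $Z$ into one node, and give each edge capacity one in both directions. Ask for net outflow $h-\phi(\{p\})$ at each $p\in Z$, with the merged node balancing the total. The inequalities (3) for the subsets of $Z$ are exactly the cut conditions of this flow problem, so it is solvable [Gal57]. Thus $\phi$ extends to all of $E(\Sigma)$ with $\phi(\{p\})=h$ for all $p\in Z$. This extension satisfies (3) for $Y$ and $Y'$, and so does its restriction to $D'$. ∎

*Proof of Theorem 1.3(b).* Label the three edges at each node of $\Sigma$ with $0,1,2$. Let $G=G(\Sigma)$, take $\bar x$ from Lemma 3.2, and obtain $x^*$ from $\bar x$ by subtracting $h/(16k^2)$ at each node of $\Sigma$.

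The all-ones vector lies in $K(\Sigma)$, so $c=c(\mathbf 1)$ lies in $\mathcal N(\bar x)$. We have $c^\top(\bar x-x^*)=h\nu/(16k)$ and $\|c\|_1\le2k|V(H)|\le24k\nu$. Hence $x^*$ has $\ell_\infty$-distance at least $h/(384k^2)$ from the hull.

Let $\psi:G'\to G$ be a folding such that $G'-I'$ has a tree decomposition with bags of size at most $h\nu/24$. We show that $x^*\circ\psi$ lies in the hull of $G'$. Since $G$ has at most $12k\nu$ vertices, this proves the theorem.

The *scope* of a continuous vertex $v$ of $G'$ is a set of edges of $\Sigma$. It consists of the three edges at $\psi(v)$ if $\psi(v)$ is a node, and of the edge whose wire contains $\psi(v)$ otherwise. For a bag $W$, let $D_W$ be the union of the scopes of its vertices. Then $|D_W|\le h\nu/8$.

Root the decomposition. Going down from the root, restrict and extend by Lemma 6.1. This gives good partial flows $\phi_W$ on $D_W$ such that those of adjacent bags agree on their common edges. The bags containing a vertex $v$ form a subtree, so they all give the same values $\phi$ on the scope of $v$. Define $\zeta_v$ from these values as follows.

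- If $\psi(v)$ is a node $p$, put $\zeta_v(r)=-\phi(p,e)$, where $e$ is the edge with label $r$ at $p$.
- If $\psi(v)$ is an inner vertex of the wire of $e=pp'$, use $\phi(p,e)$ in the colour of its edge towards $p$, and $\phi(p',e)$ in the colour of its edge towards $p'$.
- All other entries are $0$.

The entries sum to $-h$ in the first case and to $0$ in the second. The ends of each edge of $G'-I'$ share a bag, so their entries in the colour of that edge sum to $0$.

The instance $G'$ is $k$-coloured, and the solution of Lemma 3.2 pulls back to it with the same slacks. The vector $\zeta/(16k)$ solves its tangent system with $d=(x^*-\bar x)\circ\psi$, and has entries at most $1/(16k)$ in absolute value. Lemma 2.3(a) completes the proof. ∎

## 7 The cost of optimization

In the orthogonal vectors problem we are given two lists of $n$ vectors in $\{0,1\}^d$, with $d=\lceil\log^2n\rceil$. The question is whether some vector of the first list is orthogonal to some vector of the second. Under SETH, this cannot be decided in time $O(n^{2-\delta})$ for any $\delta>0$ [IPZ01, Wil05]. We may assume that no vector is zero.

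Let $a_0,\dots,a_{k-1}$ be vectors from the first list, and let $a'_1,\dots,a'_n$ be the second list. Take integral vertices $t_0,\dots,t_{k-1}\in V$. Take continuous vertices $u_l\in U$ and $v_l\in V$ for $1\le l\le d$, and $w_j\in U$ for $1\le j\le n$. The constraints are

$$x_{t_i}+x_{u_l}\ge\frac{i+a_{il}}k,\qquad x_{u_l}+x_{v_l}\ge0,\qquad x_{v_l}+x_{w_j}\ge0\quad\text{if }a'_{jl}=1.$$

The objective is

$$c^\top x=n\sum_ix_{t_i}+kn\sum_l(x_{u_l}+x_{v_l})+k\sum_jx_{w_j}.$$

Let $n_i$ be the number of indices $j$ with $a_i^\top a'_j\ne0$.

**Lemma 7.1.** *The optimal value is $n(k-1)+\min_in_i$.*

*Proof.* Let $x$ be feasible. Put $\sigma=\sum_l(x_{u_l}+x_{v_l})$, and let the integer $\tau=\max_i(i-kx_{t_i})$ be attained at $i^*$. By integrality,

$$\sum_ix_{t_i}\ge\sum_{i=0}^{k-1}\Big\lceil\frac{i-\tau}k\Big\rceil=k-1-\tau.$$

Whenever $a'_{jl}=1$, we have $kx_{w_j}\ge-kx_{v_l}\ge kx_{u_l}-k\sigma\ge\tau+a_{i^*l}-k\sigma$. Choosing the best $l$ for each $j$ gives $k\sum_jx_{w_j}\ge n\tau+n_{i^*}-kn\sigma$. Hence $c^\top x\ge n(k-1)+n_{i^*}$.

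Conversely, fix $i^*$. Put $x_{t_i}=0$ for $i\le i^*$ and $x_{t_i}=1$ for $i>i^*$. Put $x_{u_l}=-x_{v_l}=(i^*+a_{i^*l})/k$ and $x_{w_j}=\max\{x_{u_l}:a'_{jl}=1\}$. This point is feasible, because $i+a_{il}\le i^*$ for $i<i^*$ and $i+a_{il}\le k$ for all $i$. Its value is $n(k-1-i^*)+ni^*+n_{i^*}$. ∎

*Proof of Theorem 1.4.* We may assume $\varepsilon<\alpha$. Put $k=\lfloor n^\alpha\rfloor$, and cover the first list by $O(n^{1-\alpha})$ groups of $k$ vectors. Each group gives an instance with $n\le m=O(nd)$ edges. It has $k$ integral vertices, its denominator parameter divides $k$, and $0\le b\le1$ and $0\le c\le m^2$.

By Lemma 7.1, the optimal value is below $nk$ exactly when some vector of the group is orthogonal to a vector of the second list. An algorithm as in the theorem would therefore solve the orthogonal vectors problem in time $O(n^{1-\alpha}(nd)^{1+\alpha-\varepsilon})=O(n^{2-\varepsilon/2})$. ∎

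**Remark 7.2 (Flows over time).** The same reduction applies to the feasibility of transshipments over time [HT00], with $k$ sources, one sink and time horizon $k$. Give each source $t_i$ supply $n$. Use arcs $t_i\to u_l$ with capacity $n$ and transit time $k-i-a_{il}$. Use arcs $u_l\to w_j$ for $a'_{jl}=1$, and arcs from each $w_j$ to the sink, all with capacity $1$ and transit time $0$.

If there is no orthogonal pair, $t_i$ can send one unit through every $w_j$ during $[k-i-1,k-i)$. If $a_i^\top a'_j=0$, flow from $t_0,\dots,t_i$ reaches none of $w_1,\dots,w_n$ before time $k-i-1$, and does not reach $w_j$ before time $k-i$. So at most $n(i+1)-1$ of its $n(i+1)$ units arrive. Under SETH, feasibility with $m$ arcs and $k\le m^\alpha$ therefore cannot be decided in time $O(m^{1+\alpha-\varepsilon})$.

## 8 Concluding remarks

**Descriptions of the hull.** Theorem 1.1 is compatible with polynomial-time separation, and with descriptions whose inequalities are indexed by the solutions of an auxiliary linear system. It shows that an explicit list of the facets, for $k=3$ or for trees of radius two, would contain a list of the vertices of every rational polytope. Part (a) uses graphs with many cycles, and part (b) uses unbounded $k$. We make no claim about trees with fixed $k$.

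**Complexity.** Theorems 1.1–1.3 are unconditional. Theorem 1.4 and Remark 7.2 assume SETH, in its randomised form if the algorithm is randomised. Under that hypothesis, no reduction running in time $O(m^{2-\varepsilon})$ turns optimization into minimum-cost flow problems with polynomially bounded integer data. This leaves room for the reduction of polynomial size asked for in [Zam26]. When $k$ is much larger than $m$, our lower bound remains quadratic in $m$, and we have no matching algorithm.

**Scope and priority.** Proposition 2.1 is the only earlier result on mixed-integer covers that the proofs use, and no proof relies on a computer calculation. Our account of [Con08], [CGZ07], [CWZ10] and [DW11] follows [Fer26] and [Zam26]. We know of no earlier universality theorem or superlinear running-time lower bound for these sets.
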